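# Desirability, junction trees, and one-sided inclusions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon proved that two passes over a junction tree compute the marginals of the natural extension of local sets of desirable gambles. This decides whether conditional assessments have a common joint model. The known proofs, direct or algebraic, need a new argument for each pass. In this paper we obtain both passes from one elementary fact: if every node of the tree accepts the gambles that it would receive from the side away from a given node, then that node holds the exact marginal. The same fact yields their theorem that pairwise compatible coherent marginals are compatible under the *running intersection property* (RIP). The setting is the original one: finitely many logically independent variables with arbitrary possibility spaces, bounded gambles, and no restriction on zero probabilities. The proofs are self-contained.

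*Keywords:* Compatibility; marginal problem; conditional models; running intersection property; junction trees; natural extension; sets of desirable gambles.

## 1. Introduction

### When can compatibility be checked locally?

*The marginal problem*

Take three experts who report on $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_4)$, respectively. If their reports come from one joint model, then neighbouring experts agree about the variable they share. For probabilities on finite spaces the converse holds too, because the three groups of variables satisfy RIP; see Vorob'ev [13] and, for the counterpart in databases, Beeri et al. [2].

Miranda and Zaffalon [11, Theorem 2] proved this converse for coherent sets of desirable gambles [14, 15] on arbitrary spaces. Casanova et al. [4, Section 9] reconstructed the result within information algebras, and Dąbrowska et al. [5] gave a version for finitely represented sets of desirable gamble sets.

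*The compatibility problem*

With conditional reports, agreement between neighbours is no longer the right test. One has to find what the reports jointly imply for each expert's variables. The main result of [11], Theorems 9 and 10 there, says that this is achieved by collecting and then distributing evidence over a junction tree, in the tradition of Lauritzen and Spiegelhalter [10].

We know of two routes to that result. The direct proof in [11] analyses the first pass level by level. For the second pass it divides the nodes into four classes, eliminates three of them, and runs a further elimination along the fourth. The other route verifies that sets of gambles obey the axioms of a valuation or information algebra ([11, Appendix A.4], [4]). It then appeals to Kohlas' general theorems, one for each pass [8, Theorems 4.8 and 4.10]; see also [9, Section 4.3] for idempotent algebras.

### Outline of the paper and main results

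Our purpose is to show that the second pass needs no analysis of its own, and that no algebraic theory is needed for the first.

In Section 2 we state Proposition 1. It concerns cones of gambles on a join tree that satisfy one inclusion per edge, directed towards a chosen node. Its proof deletes leaves one at a time. The solution of the marginal problem under RIP is a special case (Theorem 2).

Section 3 recalls conditional compatibility. Section 4 contains the main result, Theorem 3, which comprises Theorems 9 and 10 of [11]. To prove it at a node $j$, we select:

- the output of the *second* pass at the nodes on the path from the root to $j$;
- the output of the *first* pass at all other nodes.

For this mixed family, the hypotheses of Proposition 1 can be read off the algorithms. The tests for avoiding partial loss and for compatibility follow (Corollary 4).

Section 5 concludes, and Appendix A compares the argument with the earlier ones. The complete proofs are in Appendix B; they invoke no result from the literature. The separate reduction by coherence graphs in [11, Section 5] is not treated here.

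## 2. Compatibility of unconditional models

### 2.1. Sets of desirable gambles

Let $N:=\{1,\dots,n\}$, and let the variables $X_1,\dots,X_n$ take values in non-empty sets $\mathcal X_1,\dots,\mathcal X_n$. Write $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$ for $S\subseteq N$. As in [11], the variables are logically independent, so the possibility space is $\mathcal X:=\mathcal X_N$.

**Definition 1 (Gambles).** A *gamble* is a bounded map $\mathcal X\to\mathbb R$. We write $\mathcal L$ for the set of gambles and $\mathcal L^+$ for the non-negative, non-zero ones. The gambles that depend only on the variables in $S$ form the linear space $\mathcal L_S$, and $\mathcal L_S^+:=\mathcal L^+\cap\mathcal L_S$.

**Definition 2 (Natural extension).** For $\mathcal A\subseteq\mathcal L$, let $\operatorname{posi}(\mathcal A)$ be the set of non-empty finite sums of strictly positive multiples of elements of $\mathcal A$. The *natural extension* of $\mathcal A$ is
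$$\mathcal E(\mathcal A):=\operatorname{posi}(\mathcal L^+\cup\mathcal A),$$
and $\mathcal A$ *avoids partial loss* when $0\notin\mathcal E(\mathcal A)$.

**Definition 3 (Cones and coherence).** An *$S$-cone* is a set $\mathcal K$ with $\mathcal L_S^+\subseteq\mathcal K\subseteq\mathcal L_S$ and $\operatorname{posi}(\mathcal K)=\mathcal K$. If also $0\notin\mathcal K$, it is *coherent relative to $\mathcal L_S$*, or simply *coherent* when $S=N$.

Thus $\mathcal E(\mathcal A)$ is the smallest $N$-cone that includes $\mathcal A$. Every $S$-cone $\mathcal K$, coherent or not, is monotone:
$$g\in\mathcal K,\quad f\in\mathcal L_S,\quad f\ge g\quad\Longrightarrow\quad f\in\mathcal K,\tag{1}$$
because either $f=g$ or $f-g\in\mathcal L_S^+$.

**Definition 4 (Compatibility).** Let $\mathcal D_i$ be coherent relative to $\mathcal L_{S_i}$, for $i=1,\dots,r$. These sets are *pairwise compatible* if $\mathcal D_i\cap\mathcal L_{S_k}=\mathcal D_k\cap\mathcal L_{S_i}$ for all $i,k$. They are *compatible* if some coherent $\mathcal D$ satisfies $\mathcal D\cap\mathcal L_{S_i}=\mathcal D_i$ for all $i$.

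### 2.2. One-sided inclusions

**Definition 5 (Join tree).** A *join tree* is a finite tree whose nodes $i$ are labelled by sets $S_i\subseteq N$, in such a way that a variable occurring at two nodes occurs all along the path between them.

We do not require the labels to be the maximal cliques of a graph, and adjacent labels may be disjoint. The rest of the paper rests on the following fact.

**Proposition 1.** *Consider a join tree with an $S_i$-cone $\mathcal K_i$ at each node $i$, and fix a node $j$. Assume that*
$$\mathcal K_i\cap\mathcal L_{S_i\cap S_k}\subseteq\mathcal K_k\tag{2}$$
*whenever $i\ne j$ and $k$ is the neighbour of $i$ on the path to $j$. Then*
$$\mathcal E\Big(\bigcup_i\mathcal K_i\Big)\cap\mathcal L_{S_j}=\mathcal K_j.$$

Pairwise compatibility gives (2) in both directions on every edge, so in that case the proposition applies at every node. The tree is supplied by RIP.

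**Definition 6 (Running intersection property).** The sets $S_1,\dots,S_r$ satisfy RIP if for each $i>1$ there is $i^\star<i$ such that $S_i\cap\bigcup_{k<i}S_k\subseteq S_{i^\star}$.

**Theorem 2** ([11, Theorem 2]). *Let $S_1,\dots,S_r$ satisfy RIP, and let $\mathcal D_i$ be coherent relative to $\mathcal L_{S_i}$ for each $i$. If $\mathcal D_1,\dots,\mathcal D_r$ are pairwise compatible, then they are compatible.*

### 2.3. Discussion

The proof of Proposition 1 replaces a gamble by its supremum over variables that occur nowhere else. This is the elimination step of nonserial dynamic programming [3]. It is used throughout the proofs of [11], and by Grimm et al. [6, Lemma 3] for sparse polynomials. In logic, Craig interpolation plays the role of the supremum, and the closest analogues of Proposition 1 are the message-passing theorems of Amir and McIlraith [1] and of Keisler and Keisler [7].

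What we add is the formulation through the inclusions (2), together with the choice of cones in Section 4. The formulation asks neither how the cones were computed nor whether they are coherent, and this is why one elimination argument suffices.

## 3. Compatibility of conditional models

For disjoint $O,I\subseteq N$ with $O\neq\emptyset$, put
$$\mathcal W_{O|I}:=\{\mathbb I_{X_I=x_I}\,g:\ x_I\in\mathcal X_I,\ g\in\mathcal L_O\}\subseteq\mathcal L_{O\cup I},$$
where the indicator equals $1$ if $I=\emptyset$. In this notation, Definitions 16–18 of [11] take the following form.

**Definition 7 (Separately coherent conditional sets).** A *separately coherent conditional set* is a set of the form
$$\mathcal D_O|X_I=\{\mathbb I_{X_I=x_I}\,g:\ x_I\in\mathcal X_I,\ g\in\mathcal D_O^{x_I}\},$$
where each $\mathcal D_O^{x_I}$ is coherent relative to $\mathcal L_O$.

**Definition 8 (Conditional compatibility).** A coherent set $\mathcal D$ *induces* $\mathcal D_O|X_I$ if $\mathcal D\cap\mathcal W_{O|I}=\mathcal D_O|X_I$. Several separately coherent conditional sets are *compatible* if one coherent set induces all of them.

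Note that the zero gamble belongs to $\mathcal W_{O|I}$ but not to $\mathcal D_O|X_I$.

## 4. Propagation over a tree decomposition

**Definition 9 (Junction tree).** A *junction tree* is a join tree with a root, denoted by $0$, and a set $\mathcal D_i\subseteq\mathcal L_{S_i}$ at each node $i$.

The sets $\mathcal D_i$ are arbitrary. In particular, they may be empty or incur partial loss. The two procedures of [11] are as follows.

**Algorithm 1 (Collect evidence).** Visiting children before parents, compute
$$\mathcal D_i':=\operatorname{posi}\Big(\mathcal L^+_{S_i}\cup\mathcal D_i\cup\bigcup_{l\text{ child of }i}(\mathcal D_l'\cap\mathcal L_{S_l\cap S_i})\Big).\tag{3}$$

**Algorithm 2 (Distribute evidence).** Put $\mathcal D_0'':=\mathcal D_0'$. Visiting parents before children, compute for each node $i\neq0$, with parent $p$,
$$\mathcal D_i'':=\operatorname{posi}\big(\mathcal D_i'\cup(\mathcal D_p''\cap\mathcal L_{S_p\cap S_i})\big).\tag{4}$$

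**Theorem 3** ([11, Theorems 9 and 10]). *Consider a junction tree, and let $\mathcal E:=\mathcal E(\bigcup_i\mathcal D_i)$. Then*
$$\mathcal D_j''=\mathcal E\cap\mathcal L_{S_j}\quad\text{for every node }j.$$
*In particular, $\mathcal D_0'=\mathcal E\cap\mathcal L_{S_0}$.*

The next example shows a deduction travelling through the mixed family described in the Introduction.

**Example 1.** Take $\{0,1\}$-valued variables and the tree $a-b-c$, with labels $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and root $b$. Assess one gamble at each node:
$$f_a:=4X_1X_2-3,\qquad f_b:=X_2(5X_3-4),\qquad f_c:=X_3(6X_4-5).$$
For the target $j=c$, the mixed family is $\mathcal D_a',\mathcal D_b'',\mathcal D_c''$.

- Maximising $f_a$ over $X_1$ gives $4X_2-3\in\mathcal D_a'$, which the first pass sends to $b$.
- Adding $f_b$ gives $5X_2X_3-3$. Maximising over $X_2$ gives $5X_3-3\in\mathcal D_b''$, which the second pass sends to $c$.
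- Adding $f_c$ gives $6X_3X_4-3$, so $6X_4-3\in\mathcal D_c''$ by (1).

The step away from the root is the same operation as the step towards it. ◊

**Corollary 4.** *Let $\mathcal D_{O_s}|X_{I_s}$, $s=1,\dots,r$, with $r\geq1$, be separately coherent conditional sets. Assign each to a node $a(s)$ of a rooted join tree such that $O_s\cup I_s\subseteq S_{a(s)}$, and let $\mathcal D_i$ be the union of the sets assigned to $i$. Then:*

1. *The union of the conditional sets avoids partial loss if and only if $0\notin\mathcal D_0'$.*
2. *They are compatible if and only if $\mathcal D''_{a(s)}\cap\mathcal W_{O_s|I_s}=\mathcal D_{O_s}|X_{I_s}$ for every $s$. In that case $\mathcal E$ is the smallest coherent set that induces them.*

## 5. Conclusions

The marginal theorem and the correctness of both propagation passes are instances of Proposition 1. Coherence plays no part in that proposition. It enters only afterwards, when one asks whether the zero gamble has been derived.

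The argument does use that a partial supremum of a gamble is again a gamble. This can fail in restricted classes, such as polynomials, and our results make no claim about propagation confined to such a class. It would also be of interest to see how far the same argument applies to the sets of desirable gamble sets studied in [5].

## Appendix A. Additional remarks

### Appendix A.1. Comparison with the direct proof

In [11], elimination by a supremum is carried out twice in Lemma 15, which supports Theorem 9, and twice more in the proof of Theorem 10. The proof of Theorem 2 uses it five further times. Here it is carried out once, at a leaf, where it is evident that the eliminated variables occur nowhere else. The four classes of nodes and their eliminations are replaced by the choice of cones in Eq. (B.3). No separate proof that the joint model avoids partial loss is needed, since this is the case $f=0$ of the marginal identity.

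### Appendix A.2. Comparison with information and valuation algebras

The algebraic route covers many formalisms besides desirability. As a proof of Theorem 3, however, it has three stages: verifying the axioms, proving the collect theorem, and proving the distribute theorem. The first stage already contains the supremum argument; see axiom A5 in [11, Proposition 14] and the proof of [4, Theorem 1(3)]. Our proof keeps that argument and one induction on the tree. It dispenses with the axioms and with the induction for the second pass.

The idea that any node may serve as the target is familiar from Shenoy and Shafer [12]. In their scheme, a message sent to a neighbour leaves out what was received from that neighbour. Algorithm 2 does not leave it out, so it is not literally a collect pass with another root. This makes no difference to Proposition 1, whose hypotheses are only inclusions.

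Finally, coherent sets are not closed under combination. For this reason [4] replaces every incoherent natural extension by $\mathcal L$, and treats that case separately when checking the axioms. The replacement is harmless for testing compatibility, but it changes the sets being computed. For instance, take one binary variable, $u:=2X_1-1$, and two nodes with the assessments $\{u\}$ and $\{-u\}$. Then $\mathcal E=\{f:f(0)+f(1)\ge0\}\neq\mathcal L$. Theorem 3 gives the exact marginals in such cases too, with no case distinction.

## Appendix B. Proofs

**Proof of Proposition 1.** The inclusion $\supseteq$ is clear. Let $f\in\mathcal L_{S_j}$ be a positive linear combination of elements of $\mathcal L^+$ and of the cones. If only elements of $\mathcal L^+$ occur, then $f\in\mathcal L^+_{S_j}\subseteq\mathcal K_j$. Otherwise, dropping those elements gives
$$f\ge f_1+\dots+f_m,\qquad m\ge1,\quad\text{each term in the cone of some node.}\tag{B.1}$$

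We claim that a leaf $i\ne j$ can be deleted while keeping an inequality of this form. If no term lies in $\mathcal K_i$, there is nothing to do. Otherwise let $g\in\mathcal K_i$ be the sum of the terms that do, and let $h$ be the sum of the others (zero if there are none). Let $k$ be the neighbour of $i$, and define
$$\bar g(x):=\sup\{g(y):\ y\in\mathcal X\text{ agrees with }x\text{ outside }S_i\setminus S_k\}.$$
Every path from $i$ to another node contains $k$, so the variables in $S_i\setminus S_k$ occur at no other node. Hence $f-h$ does not depend on them, and $f-h\ge g$ implies
$$f-h\ \ge\ \bar g\ \ge\ g.$$
In particular $\bar g$ is bounded, and by construction it depends only on the variables in $S_i\cap S_k$. So $\bar g\in\mathcal K_i$ by (1), and then $\bar g\in\mathcal K_k$ by (2). Thus $f\ge\bar g+h$ has the form (B.1) on the tree without $i$, which proves the claim.

The smaller tree is still a join tree satisfying (2), and any tree with at least two nodes has a leaf other than $j$. We may therefore continue until only $j$ remains. Then $f$ dominates an element of $\mathcal K_j$, and $f\in\mathcal K_j$ by (1). □

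**Proof of Theorem 2.** Make $i^\star$ the parent of $i$, for each $i>1$. By RIP, a variable that occurs at $i$ also occurs at $i^\star$, unless $i$ is the first node where it occurs. So every node containing a variable is linked to that first node through nodes containing it, and we have a join tree.

Pairwise compatibility gives (2) for the cones $\mathcal D_i$, whatever the target. By Proposition 1, $\mathcal E:=\mathcal E(\bigcup_i\mathcal D_i)$ satisfies $\mathcal E\cap\mathcal L_{S_j}=\mathcal D_j$ for all $j$. Since $0\in\mathcal L_{S_1}\setminus\mathcal D_1$, we get $0\notin\mathcal E$, so $\mathcal E$ is coherent. □

**Proof of Theorem 3.** By (3) and (4), the sets $\mathcal D_i'$ and $\mathcal D_i''$ are $S_i$-cones, and
$$\mathcal D_i\subseteq\mathcal D_i'\subseteq\mathcal D_i''\subseteq\mathcal E.\tag{B.2}$$
The last inclusion holds because the algorithms start from gambles in $\mathcal E$ and only form positive linear combinations. Fix $j$, and put
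$$\mathcal K_i:=\begin{cases}\mathcal D_i''&\text{if $i$ is on the path from the root to $j$, ends included,}\\ \mathcal D_i'&\text{otherwise.}\end{cases}\tag{B.3}$$
Let $i\ne j$, and let $k$ be its neighbour towards $j$.

- If $i$ is on that path, then $k$ is its child on the path, and (4) gives $\mathcal D_i''\cap\mathcal L_{S_i\cap S_k}\subseteq\mathcal D_k''=\mathcal K_k$.
- Otherwise $k$ is the parent of $i$, and (3) gives $\mathcal D_i'\cap\mathcal L_{S_i\cap S_k}\subseteq\mathcal D_k'\subseteq\mathcal K_k$.

So (2) holds. By (B.2), the natural extension of $\bigcup_i\mathcal K_i$ is $\mathcal E$. Proposition 1 now gives $\mathcal E\cap\mathcal L_{S_j}=\mathcal K_j=\mathcal D_j''$. □

**Proof of Corollary 4.** The first statement follows from $\mathcal D_0'=\mathcal E\cap\mathcal L_{S_0}$ and $0\in\mathcal L_{S_0}$.

For the second, write $\mathcal A_s:=\mathcal D_{O_s}|X_{I_s}$ and $\mathcal W_s:=\mathcal W_{O_s|I_s}$. Since $\mathcal W_s\subseteq\mathcal L_{S_{a(s)}}$, Theorem 3 turns the stated condition into $\mathcal E\cap\mathcal W_s=\mathcal A_s$ for all $s$. If this holds, then $0\notin\mathcal E$ because $0\in\mathcal W_1\setminus\mathcal A_1$, so $\mathcal E$ is coherent and induces every $\mathcal A_s$. Conversely, a coherent $\mathcal D$ that induces every $\mathcal A_s$ includes them all, and hence includes $\mathcal E$. Therefore
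$$\mathcal A_s\subseteq\mathcal E\cap\mathcal W_s\subseteq\mathcal D\cap\mathcal W_s=\mathcal A_s.\qquad\square$$
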